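# Shrinkage and Inflation of Extrapolation Curves in Regression with Normal Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolation estimator of Ayub and Song minimizes a loss averaged over added normal noise and follows the minimizer as the noise variance changes. For least squares this curve is a ridge path, so more noise always shrinks the coefficients. We determine how much of this survives for other convex losses. Among residual losses and canonical generalized linear models, only quadratic and exponential losses shrink for all data. In simple logistic regression the slope can grow, but always by a factor less than 4, whatever the data and the noise variance, and 4 is best possible. With one more error-free covariate the factor is unbounded. We find the exact bound for that case and show that the worst factor is asymptotic to $\frac{16}{27}\beta^T\Sigma_u\beta$ as this quantity grows. The same results bound the asymptotic bias of the naive estimator.

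*Keywords:* Measurement error; Extrapolation; Attenuation; Logistic regression

*MSC:* primary 62J12; secondary 62J07

## 1. Introduction

Simulation-extrapolation, due to Cook and Stefanski (1994), corrects for measurement error by adding more of it. Suppose that a covariate vector $X$ is seen only through $Z=X+U$, where $U\sim N(0,\Sigma_u)$ is independent of $X$ and of the response $Y$. One refits the model after adding normal noise with covariance $\lambda\Sigma_u$, plots the average estimate against $\lambda\ge0$, and continues the plot to $\lambda=-1$. Ayub and Song (2021) instead integrate the added noise out of the loss before minimizing. Their sample curve and its population limit then solve the same minimization problem under two different laws, so one can look for properties that hold for every data set.

In their opening example, least squares, the curve is a ridge path. It shrinks as $\lambda$ grows, and extrapolation undoes the shrinkage. They go on to treat Poisson, logistic, relative error, quantile and expectile regression, where the curve generally has no closed form. We ask whether it is still a shrinkage path and, if not, how far it can rise.

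For linear regression the answer is classical, and is related to the ellipsoid bounds of Chamberlain and Leamer (1976). The naive Poisson fit is analyzed by Kukush, Schneeweiss and Wolf (2004) and Wada and Kurosawa (2022). Bishop (1995) and Wager, Wang and Liang (2013) study the noise-averaged loss as a regularizer, mainly through a quadratic approximation. Weinberg, Umbach and Greenland (1994) give conditions under which error preserves the direction of a trend. The closest work is that of Stefanski and Carroll (1985). They computed the bias of the naive logistic fit to first order in the error variance, and noted that it can point away from zero when many response probabilities are extreme. We know of no earlier bound on this reverse attenuation at a fixed error variance, and of no classification of the losses that exclude it. We provide both.

Section 2 gives examples of the possible behaviors. Section 3 states the classification and the sharp bounds, and Section 4 evaluates the bounds numerically. Section 5 discusses consequences and the role of normality. The theorems are proved in the Appendix.

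## 2. Motivating Examples

Let $(Y,X)$ have an arbitrary law, with $X\in\mathbb R^p$, and let $G\sim N(0,1)$ be independent of it. The matrix $\Sigma_u$ may be singular, which allows error-free covariates. Write $\langle\beta,\gamma\rangle=\beta^T\Sigma_u\gamma$ and $\|\beta\|^2=\langle\beta,\beta\rangle$. For a loss $\ell$ and $t\ge0$, put
$$
L(\alpha,\beta;t)=E\,\ell\big(Y,\alpha+\beta^T(X+\sqrt t\,U)\big)=E\,\ell\big(Y,\alpha+\beta^TX+\sqrt t\,\|\beta\|G\big),
$$
and let $(\alpha(t),\beta(t))$ be a minimizer. There are two readings.

- Under the empirical law of the observed pairs $(Y_i,Z_i)$, with $t=\lambda$, this is the curve of Ayub and Song.
- Under the law of the error-free pair, with $t=1+\lambda$, it is the exact extrapolation function. Then $\beta(0)$ is the true coefficient and $\beta(1)$ is the limit of the naive estimator.

Throughout, $F(x)=1/(1+e^{-x})$ and $\Phi$ is the standard normal distribution function.

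**Example 1 (Linear and Poisson Regression).** For squared loss, $L(\alpha,\beta;t)=L(\alpha,\beta;0)+t\|\beta\|^2$. For the Poisson loss $e^\eta-y\eta$,
$$
L(\alpha,\beta;t)=L(\alpha+t\|\beta\|^2/2,\beta;0)+t\|\beta\|^2EY/2 .
$$
Both curves are therefore ridge paths of a convex function. For $t_0<t_1$, monotonicity of its gradient gives $\langle t_0\beta(t_0)-t_1\beta(t_1),\,\beta(t_1)-\beta(t_0)\rangle\ge0$, and hence
$$
\|\beta(t_1)\|^2\le\langle\beta(t_0),\beta(t_1)\rangle. \tag{2.1}
$$
In particular, $\|\beta(t)\|$ is nonincreasing.

In the next three examples $p=1$ and $\Sigma_u=1$. The function $L$ is even in $\alpha$, so by convexity we may take $\alpha=0$.

**Example 2 (Median Regression).** Let $\ell(y,\eta)=|y-\eta|$ and fix $K>2$. Take $m+1$ copies of $(x,y)=(1,1)$, $m$ copies of $(1,K)$, and the negatives of all these points. Then $\beta(0)=1$. As $m\to\infty$,
$$
L(0,b;t)\to (K-1)/2+D_t(b),\qquad D_t(b)=E\operatorname{dist}\big(b+b\sqrt t\,G,\,[1,K]\big).
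$$
For $1<b\le(K+1)/2$, the normal tail gives $2t\log D_t(b)\to-(1-1/b)^2$ as $t\to0$. So we can fix $t>0$ with $D_t((K+1)/2)<D_t(K/2)$. For large $m$ the same strict inequality holds for $L$, and convexity forces $\beta(t)>K/2$. Added noise can thus multiply the slope by an arbitrarily large factor.

**Example 3 (Logistic Regression).** Let $\ell(y,\eta)=\log(1+e^\eta)-y\eta$ and $a=\log m$. Take $m$ successes and one failure at $x=a$, and the reverse at $x=-a$. Then $\beta(0)=1$. We claim that, as $m\to\infty$,
$$
\beta(va)\to\begin{cases}2/(1+\sqrt{1-2v}),&0<v<1/2,\\[2pt] 2/v,&v>1/2.\end{cases} \tag{2.2}
$$

Put $t=va$ and $W\sim N(a,t)$. The slope solves $T(b)=aF(-a)$, where $T(b)=E[WF(-bW)]$ is strictly decreasing. Exponential tilting gives $T(b)=e^{-ab+b^2t/2}E[W'F(bW')]$ with $W'\sim N(a-bt,t)$. Hence, for $0<b<1/v$,
$$
\frac{T(b)}{aF(-a)}=(1-bv+o(1))\exp\{a(1-b+vb^2/2)\}.
$$
When $v<1/2$, the exponent changes sign at $2/(1+\sqrt{1-2v})<1/v$. This proves the first case.

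For the second case, write
$$
T(b)=\frac{e^{-a/(2v)}}{\sqrt{2\pi t}}\int_0^\infty w\,e^{-w^2/(2t)}\,\frac{\sinh\{(1/v-b/2)w\}}{\cosh(bw/2)}\,dw .
$$
This vanishes at $b=2/v$. For $0<b<2/v$ the integral is positive and increases with $t$, so $T(b)/\{aF(-a)\}\to\infty$ when $v>1/2$. The claim follows.

The limiting curve rises from 1 to 2, jumps to 4, and then decays. In the population reading, suppose that the actual error variance is slightly more than $a/2$. The observable part of the limiting curve is then a decreasing hyperbola, which looks like ordinary attenuation. Yet the naive slope is almost four times the true one, and following the trend moves further from the truth.

**Example 4 (Probit Regression).** Use the same counts at $x=\pm a$, now with $\Phi(-a)=1/(m+1)$ and $\ell(y,\eta)=-\log\Phi((2y-1)\eta)$. Again $\beta(0)=1$. We have
$$
\Phi(-z)\le-\log\Phi(z)\le C(1+z^2)\Phi(-z),\qquad E\,\Phi(-b(a+G))=\Phi\big(-ab/\sqrt{1+b^2}\big).
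$$
The two minority observations contribute $O(a^2e^{-a^2/2})$ to $L(0,b;1)$. With Hölder's inequality, these facts give $2a^{-2}\log L(0,b;1)\to-b^2/(1+b^2)$ for each $b>0$. The limit is strictly decreasing in $b$, so convexity gives $\beta(1)\to\infty$.

Median and probit slopes therefore admit no universal bound. We shall see that the logistic slope does, and that Example 3 is the worst case.

## 3. Shrinkage and Inflation in Convex Regression

We use the following conditions.

- **(C1).** For each $y$, $\ell(y,\cdot)$ is convex and not affine, and $E|\ell(Y,\alpha+\beta^TX+sG)|<\infty$ for all $\alpha,\beta,s$.
- **(C2).** $X$ has a finite mean and is not concentrated on an affine hyperplane.
- **(C3).** $L(\cdot\,;t)$ attains its minimum for every $t\ge0$.

No regression model is assumed to be correct. For the logistic loss with binary $Y$, (C2) implies (C1) and makes $L$ strictly convex. Condition (C3) then holds whenever the fit at $t=0$ exists, because $L(\cdot\,;t)\ge L(\cdot\,;0)$.

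One property is shared by all convex losses.

**Theorem 1.** *Assume (C1)–(C3). If $0\le t_0<t_1$ and $\|\beta(t_1)\|>0$, then $\langle\beta(t_0),\beta(t_1)\rangle>0$.*

In particular, when only one covariate is measured with error, its coefficient never reverses sign.

The stronger property (2.1) is rare. We consider two classes of losses.

- A loss is of *residual type* if $\ell(y,\eta)=\rho(y-\eta)$, where $\rho$ is convex, tends to infinity at $\pm\infty$, and grows at most exponentially.
- A loss is of *canonical type* if $\ell(y,\eta)=A(\eta)-y\eta$, where $A\in C^4$, $A''>0$, and $A$ and its first four derivatives grow at most exponentially.

For $\mu,\nu\ge0$, define
$$
\psi_{\mu,\nu}(r)=\frac{e^{\mu r}-e^{-\nu r}}{\mu+\nu},\qquad \psi_{0,0}(r)=r .
$$

**Theorem 2.** *Let $\ell$ be of residual or canonical type. Consider all $p$, all $\Sigma_u$, and all finitely supported laws satisfying (C2) and (C3). The following are equivalent.*

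*(a) The minimizers can always be chosen so that $\|\beta(t)\|$ is nonincreasing.*

*(b) Inequality (2.1) always holds.*

*(c) In the residual case, $\rho'(r)=c\,\psi_{\mu,\nu}(r-d)$ for some $c>0$, $d\in\mathbb R$ and $\mu,\nu\ge0$. In the canonical case, $A''(\eta)=ce^{\mu\eta}$ for some $c>0$ and $\mu\in\mathbb R$.*

*If a residual loss violates (c), then (a) fails for a data set with a single binary covariate.*

The family in (c) contains least squares, the Poisson loss and the LINEX loss. It also contains the least product relative error loss, which is $2\cosh r$ in the residual $r=\log y-\eta$. It excludes the least absolute relative error loss $2|\sinh r|$, every quantile loss, every expectile loss other than least squares, Huber's loss and the logistic loss. Linear and exponential regressions play a similarly special role in the omitted covariate problem of Gail, Wieand and Piantadosi (1984).

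For simple logistic regression, monotonicity fails by at most a universal factor.

**Theorem 3.** *For the logistic loss, assume (C2) and (C3), with $p=1$ and $\Sigma_u>0$. Let $0\le t_0<t_1$ and $\beta(t_0)\ne0$. Then*
$$
0\le\frac{\beta(t_1)}{\beta(t_0)}<4 . \tag{3.1}
$$
*The constant 4 cannot be lowered, even for finite data sets.*

*The bound also holds for the common slope when each level of an error-free categorical variable has its own intercept. Without such a variable, if $X$ has a log-concave density, the ratio is at most 1.*

General additional covariates change the answer. For $s>0$, define
$$
h(s)=\inf_{\eta,x\in\mathbb R}\frac{E\big[\{F(\eta+sG)-F(x)\}(\eta+sG-x)\big]}{E\,F'(\eta+sG)} .
$$

**Theorem 4.** *For the logistic loss, assume (C2) and (C3), with arbitrary $p$ and $\Sigma_u$. Put $\delta=t_1-t_0>0$, $s_0=\sqrt\delta\,\|\beta(t_0)\|$ and $s=\sqrt\delta\,\|\beta(t_1)\|$, and suppose that $s>0$.*

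*(i) We have*
$$
h(s)\le\delta\,\langle\beta(t_0),\beta(t_1)\rangle\le s_0s. \tag{3.2}
$$
*Conversely, every pair of positive numbers with $s_0s>h(s)$ occurs in a correctly specified logistic model with two finitely supported covariates, one of them error-free.*

*(ii) For all $s>0$,*
$$
1-\frac{s^2}{16}\Big(1+\frac{s^2}4\Big)\le\frac{h(s)}{s^2}\le1-\frac{1-e^{-s^2/4}}4 . \tag{3.3}
$$
*As $s\to\infty$, $h(s)\sim3(s/2)^{4/3}$.*

*(iii) For given $s_0>0$, the supremum $S(s_0)$ of the possible values of $s$ is finite, and*
$$
S(s_0)\sim\tfrac{16}{27}\,s_0^3\qquad\text{as } s_0\to\infty .
$$

Inequality (3.2) is the sharp logistic replacement for (2.1), which corresponds to $h(s)=s^2$. In the population reading with $t_0=0$ and $t_1=1$, $s_0^2$ is the error variance of the true linear predictor. By part (iii), the largest possible inflation of the coefficient is asymptotically $16/27$ times that variance.

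## 4. Numerical Illustration

By Theorem 4(i), the supremum of the inflation factor $s/s_0$ at a given $s$ is $s^2/h(s)$. In the population reading, $s$ is the error standard deviation of the naive linear predictor, which can be estimated when $\Sigma_u$ is known. Table 1 evaluates (3.3), rounding outward. No simulation is involved.

| $s$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Worst factor is at least | 1.015 | 1.058 | 1.120 | 1.187 |
| Worst factor is at most | 1.017 | 1.085 | 1.282 | 2.000 |

*Table 1: Worst-case inflation in logistic regression, over all dimensions and covariate laws.*

Thus, if $s\le1$, the naive coefficient vector exceeds the true one in norm by at most 8.5 percent. Large inflation requires a large error on the logit scale. In Example 3 that error grows only through $a=\log m$, so the constant 4 describes an extreme design rather than a typical one.

## 5. Discussion

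Theorem 3 yields inference that needs neither an extrapolant nor the error variance. In simple or stratified logistic regression with normal error, a naive odds ratio above 1 implies a true odds ratio above its fourth root. A lower confidence limit for the absolute naive slope, divided by 4, is therefore a lower confidence limit for the absolute true slope.

Normality cannot simply be dropped from this conclusion. In Example 3, replace the normal noise by noise uniform on $[-ca,ca]$, where $0<c<1$. At slope $b>0$, the majority observations contribute a loss of order $a^{-1}e^{-b(1-c)a}$, and the minority observations a loss of order $ae^{-a}$. Hence $a^{-1}\log L\to-\min\{b(1-c),1\}$. By convexity, the fitted slope has lower limit at least $1/(1-c)$, which can be arbitrarily large.

Our results do not cover the nonconvex least squares examples or the pairwise Walsh loss of Ayub and Song. We also leave open whether log-concave covariates make $\|\beta(t)\|$ monotone in multiple logistic regression.

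## 6. Appendix

Replacing $X$ by $X+\sqrt{t_0}\,U$ and $\Sigma_u$ by $(t_1-t_0)\Sigma_u$ reduces any comparison of two points on a curve to the case $t_0=0$, $t_1=1$. The reduction preserves (C1)–(C3), log-concavity and the existence of exponential moments. After it, we write $\theta_j=(\alpha_j,\beta_j)$ for the fit at $t=j$, and $s=\|\beta_1\|$.

*Proof of Theorem 1.* Let $\Psi(\theta,\sigma)=E\,\ell(Y,\alpha+\beta^TX+\sigma G)$. This function is finite and jointly convex, hence locally Lipschitz. It is even in $\sigma$, hence nondecreasing for $\sigma\ge0$. The strict Jensen inequality gives
$$
\Psi(\theta_1,s)>\Psi(\theta_1,0)\ge\Psi(\theta_0,0).
$$
Suppose that $\langle\beta_0,\beta_1\rangle\le0$, and put $\theta_\epsilon=(1-\epsilon)\theta_1+\epsilon\theta_0$ for small $\epsilon>0$. Its slope has norm at most $(1-\epsilon)s+O(\epsilon^2)$. Therefore
$$
L(\theta_\epsilon;1)\le(1-\epsilon)\Psi(\theta_1,s)+\epsilon\Psi(\theta_0,0)+O(\epsilon^2)<L(\theta_1;1),
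$$
a contradiction. $\square$

*Proof of Theorem 2.* By the Cauchy–Schwarz inequality, (b) implies (a). For a function $f$, write $f_v(r)=Ef(r+\sqrt v\,G)$, so that $\partial_vf_v=f_v''/2$.

**(c) implies (b).** In the canonical case the loss is, up to scaling and a shift of $y$, the squared or the Poisson loss. The argument of Example 1 applies.

In the residual case, use the reduction and write $\psi=\psi_{\mu,\nu}$. Direct calculation gives
$$
\psi_v(r)=e^{\mu\nu v/2}\,\psi\big(r+(\mu-\nu)v/2\big). \tag{6.1}
$$
So there are constants $c_0,c_1$ such that, with $e_j=Y-\beta_j^TX-c_j$, the normal equations read
$$
E\psi(e_0)=E\psi(e_1)=0,\qquad E[\psi(e_0)X]=0,\qquad E[\psi(e_1)X]=\Sigma_u\beta_1\,E\psi'(e_1).
$$
It follows that
$$
\langle\beta_0-\beta_1,\beta_1\rangle\,E\psi'(e_1)=E\big[\{\psi(e_1)-\psi(e_0)\}(e_1-e_0)\big]\ge0 ,
$$
which is (2.1).

**(a) implies (c), residual case.** For $v>0$, $\rho_v$ is smooth and coercive, with $\rho_v''>0$. Let $p=1$ and $\Sigma_u=1$. Fix pairs $(x_i,e_i)$ with nonconstant $x_i$, and take responses $y_i=e_i+x_i/\epsilon$. With $\beta=1/\epsilon+\gamma$ and $t=v\epsilon^2$, the criterion is proportional to
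$$
\sum_i\rho_{v(1+\epsilon\gamma)^2}(e_i-\alpha-\gamma x_i).
$$
It is convex in $(\alpha,\gamma)$. As $\epsilon\to0$ it converges pointwise to the strictly convex, coercive function $\sum_i\rho_v(e_i-\alpha-\gamma x_i)$. Hence its minimizers converge to the minimizer of that function, whose slope we call $\gamma(v)$.

Letting $\epsilon\downarrow0$ in (a) shows that $\gamma(v)$ is nonincreasing. Letting $\epsilon\uparrow0$ shows that it is nondecreasing. So it is constant.

Let $z_v$ be the zero of $\rho_v'$, and put $\chi(v,r)=\rho_v'(r+z_v)$. Take one pair equal to $(0,0)$, and let all other pairs have $x_i=1$. Then $\gamma(v)$ is the root of $\sum_{x_i=1}\chi(v,e_i-\gamma)=0$. Thus, for every finite list of numbers $e_i$,
$$
\sum_i\chi(1,e_i)=0\quad\Longrightarrow\quad\sum_i\chi(v,e_i)=0\ \text{ for all }v>0.
$$
Apply this to lists with two values $r>0>r'$. It gives $\chi(v,r)/\chi(v,r')=\chi(1,r)/\chi(1,r')$ whenever the right side is rational. Such pairs are dense, so by continuity $\chi(v,\cdot)=c_v\,\chi(1,\cdot)$ for a constant $c_v$.

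By the implicit function theorem $z_v$ is smooth, and hence so is $c_v$. Differentiating at $v=1$ shows that $f=\chi(1,\cdot)$ satisfies
$$
\tfrac12f''+\dot z_1f'=\dot c_1f,\qquad f(0)=0,\qquad f'>0 .
$$
Nonreal characteristic roots would make $f$ oscillate. Real roots with positive product, whether distinct or equal, would give $f'$ a zero. So the roots are $\mu\ge0\ge-\nu$, and $f$ is a positive multiple of $\psi_{\mu,\nu}$.

By (6.1), $\rho'$ and some function $c\,\psi_{\mu,\nu}(\cdot-d)$ have the same convolution with the standard normal density. This convolution is injective on functions of exponential growth, by uniqueness of Laplace transforms. Hence (c) holds.

**(a) implies (c), canonical case.** Suppose that $g=(\log A'')'$ is not constant, and fix $\eta_1,\eta_2$ with $g(\eta_1)<g(\eta_2)$. The growth condition gives a sequence $\eta_3\to\infty$ along which $g(\eta_3)$ is bounded above. Put $\epsilon=1/\eta_3$.

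Let $(\eta,X_1)$ take the values $(\eta_1,1)$, $(\eta_2,-1)$ and $(\eta_3,\epsilon^{-1/2})$, with weights $w=((1-\epsilon)/2,(1-\epsilon)/2,\epsilon)$. For any function $f$ on these three points,
$$
\operatorname{Cov}_w(X_1,f)=(1-\epsilon)\Big\{\frac{f_1-f_2}2+\sqrt\epsilon\Big(f_3-\frac{f_1+f_2}2\Big)\Big\}.
$$
Hence $b=\operatorname{Cov}_w(X_1,\eta)/\operatorname{Var}_w(X_1)\to\infty$, while $\limsup\operatorname{Cov}_w(X_1,g(\eta))<0$. The variable $X_2=\eta-bX_1$ is uncorrelated with $X_1$ under $w$, and is eventually nonconstant.

Give the three points probabilities proportional to $w_j/A''(\eta_j)$. Set $Y=A'(\eta)$ and $\Sigma_u=\operatorname{diag}(1,0)$. Let $b(t)$ be the coefficient of $X_1$ and $\eta(t)$ the fitted predictor, so that $b(0)=b$ and $\eta(0)=\eta$. With $v=tb(t)^2$, the normal equations are
$$
E\big[\{Y-A_v'(\eta(t))\}(1,X_1,X_2)\big]=\big(0,\ t\,b(t)\,EA_v''(\eta(t)),\ 0\big).
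$$
Implicit differentiation from the right at $t=0$ gives
$$
b'(0)\operatorname{Var}_w(X_1)=-b-\tfrac12b^2\operatorname{Cov}_w(X_1,g(\eta)).
$$
The right side is eventually positive, which contradicts (a). $\square$

For the logistic proofs, fix $s>0$ and define
$$
P(\eta)=EF(\eta+sG),\qquad Q=1-P,\qquad k=P'/Q,\qquad H=\log(P/Q).
$$
Since $Q(\eta)=P(-\eta)$, the function $H$ is odd and $H'(\eta)=k(\eta)+k(-\eta)$.

**Lemma 1.** *For all $\eta$,*
$$
0\le k'(\eta)\le s^{-2},\qquad k(\eta)+k(s^2-\eta)=1,
$$
$$
\min\{|\eta|/s^2,\,1/2\}\le H'(\eta)\le1,\qquad H(\eta)\ge\eta-s^2/2 .
$$

*Proof.* The function $Q$ is a convolution of log-concave functions, so it is log-concave. The function $e^{\eta^2/(2s^2)}Q(\eta)$ is the Laplace transform of a positive function, so it is log-convex. As $k=-(\log Q)'$, this gives the bounds on $k'$.

From $F(-w)=e^{-w}F(w)$ we get the known identity (see Pirjol, 2013)
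$$
Q(\eta)=e^{-\eta+s^2/2}\,Q(s^2-\eta).
$$
Its logarithmic derivative is the stated identity for $k$. In particular $k(s^2/2)=1/2$. The bounds on $k'$ then give $k(|\eta|)\ge\min\{|\eta|/s^2,1/2\}$, and so the lower bound on $H'$. Also $H'(\eta)\le k(\eta)+k(s^2-\eta)=1$. Finally,
$$
H(\eta)=\eta-s^2/2+\log\{P(\eta)/P(\eta-s^2)\}\ge\eta-s^2/2. \qquad\square
$$

Now let $x=\alpha_0+\beta_0^TX$, $\eta=\alpha_1+\beta_1^TX$ and $r=F(x)-P(\eta)$. Subtracting the normal equations at $t=0$ from those at $t=1$ eliminates $Y$:
$$
Er=0,\qquad E[rX]=\Sigma_u\beta_1\,EP'(\eta). \tag{6.2}
$$
Consequently,
$$
E[r\eta]=s^2EP'(\eta),\qquad E[rx]=\langle\beta_0,\beta_1\rangle\,EP'(\eta). \tag{6.3}
$$

*Proof of Theorem 3.* We may assume that $\beta_1\neq0$. By Theorem 1, $b=\beta_1/\beta_0>0$. Then $x=\eta/b+c$ for a constant $c$, so $r$ is a function of $\eta$.

Its positive and negative parts satisfy $r_+<Q(\eta)$ and $r_-<P(\eta)$, and at most one of them is nonzero. Hence
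$$
P'(\eta)>k(\eta)r_++k(-\eta)r_- .
$$
Put $m(\eta)=\eta-s^2k(\eta)$. By Lemma 1, $m$ is nondecreasing and $\eta+s^2k(-\eta)=m(\eta+s^2)$. The first equation in (6.3) therefore gives
$$
E[r_+m(\eta)]>E[r_-m(\eta+s^2)]. \tag{6.4}
$$
We have $Er_+=Er_-$, and this common value is positive by (6.4). So there are points $u,v$ with $r(u)>0>r(v)$ and $m(u)>m(v+s^2)$. It follows that $u-v>s^2$.

The signs of $r$ mean that $u/b+c>H(u)$ and $v/b+c<H(v)$. The function $1/2-\min\{|\eta|/s^2,1/2\}$ is nonnegative and has integral $s^2/4$ over the real line. Thus, by Lemma 1,
$$
\frac{u-v}b>H(u)-H(v)\ge\frac{u-v}2-\frac{s^2}4>\frac{u-v}4 .
$$
This proves $b<4$. Sharpness follows from (2.2), by taking its parameter just above $1/2$.

With stratum intercepts, (6.2) gives $Er=0$ within each stratum, and $x-\eta/b$ is constant within each stratum. Inequality (6.4) holds overall, so it holds within some stratum. The same argument applies there.

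Finally, let $X$ have a log-concave density $f$. By an affine change of scale, assume that $x=X$, and let $W=X+U$ with $U\sim N(0,\sigma^2)$. Let $g_0$ and $g_1$ be the convolutions of $(1-F)f$ and $Ff$ with the density of $U$. Then $g_0$ is log-concave and $g_1(w)=e^{w+\sigma^2/2}g_0(w+\sigma^2)$. So $\Lambda=\log(g_1/g_0)$ satisfies $\Lambda'\le1$.

Since $E[F(X)\mid W]=F(\Lambda(W))$, the normal equations make $F(\Lambda(W))-F(\alpha_1+bW)$ orthogonal to all affine functions of $W$. If $b>1$, this difference changes sign exactly once, at some $w_0$. It is then not orthogonal to $W-w_0$. Hence $b\le1$. $\square$

*Proof of Theorem 4.* For real $\eta$ and $x$, put
$$
r=F(x)-P(\eta),\qquad B=\frac{r\eta}{P'(\eta)},\qquad R=\frac{r(\eta-x)}{P'(\eta)} .
$$
By Stein's identity, the ratio defining $h$ equals $s^2-R$. This ratio is nonnegative, so $R^*=\sup R=s^2-h(s)$ is finite.

**Part (i).** By (6.3),
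$$
\langle\beta_0,\beta_1\rangle\,EP'(\eta)=E[(s^2-R)P'(\eta)]\ge h(s)\,EP'(\eta).
$$
Together with the Cauchy–Schwarz inequality, this proves (3.2).

For the converse, let $\mathcal K$ be the convex hull of all values of $(B,R)$. By dominated convergence, both $Q(\eta)$ and $P'(\eta)$ are asymptotic to $e^{-\eta+s^2/2}$ as $\eta\to\infty$. Hence, for fixed $d$,
$$
r/P'(\eta)\to1-e^{d-s^2/2}\qquad\text{when } x=\eta-d,\ \eta\to\infty. \tag{6.5}
$$
Along these lines $R$ stays bounded, while $B\to+\infty$ for $d=0$ and $B\to-\infty$ for $d=s^2$. Also $R\to-\infty$ when $\eta=0$ and $x\to\infty$.

So the only closed half-planes containing $\mathcal K$ are $\{R\le c\}$ with $c\ge R^*$, and the closure of $\mathcal K$ is $\{R\le R^*\}$. Being convex, $\mathcal K$ contains the open half-plane $\{R<R^*\}$.

If $s_0s>h(s)$, the point $(s^2,s^2-s_0s)$ lies in this open half-plane. Write it as a finite convex combination, with weights $w_j$, of the values of $(B,R)$ at points $(\eta_j,x_j)$. Because it is an interior point, we can include three noncollinear points $(\eta_j,x_j)$ with small positive weights.

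Give each of $\pm(\eta_j,x_j)$ probability proportional to $w_j/P'(\eta_j)$. Since $r$ is odd and $P'$ is even,
$$
Er=0,\qquad E[r\eta]=s^2EP'(\eta),\qquad E[rx]=s_0s\,EP'(\eta).
$$
Define $X_1=\eta/s$ and $X_2=x-s_0X_1$. Let $P(Y=1\mid X)=F(s_0X_1+X_2)$ and $\Sigma_u=\operatorname{diag}(1,0)$. Then $\beta(0)=(s_0,1)^T$. Moreover, $\alpha_1=0$ and $\beta_1=(s,0)^T$ solve (6.2), so they are the fit at $t=1$.

**Part (ii), explicit bounds.** Taking $d=s^2/4$ in (6.5) gives the upper bound in (3.3).

For the lower bound, assume by symmetry that $\eta\ge0$. By Lemma 1, $H(\eta)\ge0$ and $0\le\eta-H(\eta)\le s^2/2$. We have $R>0$ only when $H(\eta)<x<\eta$. In that range, concavity of $F$ on $[0,\infty)$ gives $r\le PQ\,(x-H)$. The Gaussian Poincaré inequality and $F'\le1/4$ give
$$
PQ=P'+\operatorname{Var}F(\eta+sG)\le(1+s^2/4)P' .
$$
Hence $R\le(1+s^2/4)(x-H)(\eta-x)\le(1+s^2/4)s^4/16$, as required. Since $r<Q$, we also have
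$$
R\le\frac{\eta-H(\eta)}{k(\eta)}\qquad(\eta\ge0). \tag{6.6}
$$

**Part (ii), lower bound for large $s$.** Let $q=-(\log P')'$. It is nondecreasing because $P'$ is log-concave. Write
$$
P'(\eta)=\frac{e^{-\eta^2/(2s^2)}}{s\sqrt{2\pi}}\,N(\eta/s^2),\qquad N(y)=\int F'(w)e^{yw-w^2/(2s^2)}\,dw .
$$
The function $N$ is even and log-convex. For $s\ge1$ and $|y|\le3/4$,
$$
0\le(\log N)''(y)\le C:=\frac{\int w^2F'(w)e^{3|w|/4}\,dw}{\int F'(w)e^{-w^2/2}\,dw}<\infty .
$$
For large $s$, define $\sigma^2=s^2/(1-C/s^2)=s^2+O(1)$. Then $q(\eta)\le\eta/s^2$ for $\eta\ge0$, and $q(\eta)\ge\eta/\sigma^2$ for $0\le\eta\le3s^2/4$.

Let $M(u)=\Phi(-u)/\Phi'(u)$ be the Mills ratio. The formula
$$
\frac1{k(\eta)}=\int_\eta^\infty\exp\Big(-\int_\eta^zq\Big)\,dz
$$
shows that $k\ge q$ and that
$$
1/k(\eta)\ge sM(\eta/s)\qquad(\eta\ge0). \tag{6.7}
$$
Splitting the integral at $s^2/2$, where $k=1/2$, also gives
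$$
1/k(\eta)\le\sigma M(\eta/\sigma)+2e^{-3s^4/(32\sigma^2)}\qquad(0\le\eta\le s^2/4).
$$
Since $H'\ge k\ge q$, we have $H(\eta)\ge\eta^2/(2\sigma^2)$ on $[0,3s^2/4]$. We now apply (6.6) in three ranges.

- If $\eta\ge3s^2/4$, then $k\ge3s^2/(4\sigma^2)$ and $\eta-H\le s^2/2$, so $R\le2\sigma^2/3$.
- If $s^2/4\le\eta\le3s^2/4$, then $R\le\sigma^2-\eta/2\le\sigma^2-s^2/8$.
- If $0\le\eta=\sigma u\le s^2/4$, then, uniformly in $u$,
$$
\sigma^2-R\ge\sigma^2\{1-uM(u)\}+\tfrac12\sigma u^2M(u)-o(1).
$$

The function $1-uM(u)$ is positive, continuous and asymptotic to $u^{-2}$. Given $\epsilon\in(0,1)$, choose $u_0$ so that $1-uM(u)\ge(1-\epsilon)u^{-2}$ and $uM(u)\ge1-\epsilon$ for $u>u_0$. For $u\le u_0$, the last display is at least a positive multiple of $\sigma^2$ when $s$ is large. For $u>u_0$, it is at least
$$
(1-\epsilon)\Big(\frac{\sigma^2}{u^2}+\frac{\sigma u}4+\frac{\sigma u}4\Big)-o(1)\ge3(1-\epsilon)(\sigma/2)^{4/3}-o(1),
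$$
by the arithmetic-geometric mean inequality. As $\sigma^2=s^2+O(1)$, we obtain $h(s)\ge(3-o(1))(s/2)^{4/3}$.

**Part (ii), upper bound for large $s$.** Take $u=(4s)^{1/3}$, $\eta=su$ and $x=u^2/2+3\log s$. By (6.7),
$$
Q(\eta)=\tfrac12\exp\Big(-\int_0^\eta k\Big)\ge\Phi(-u),
$$
so $F(-x)/Q(\eta)=O(us^{-3})=o(s^{-2})$. Using (6.7) again, with $M(u)\ge u^{-1}-u^{-3}$,
$$
R=\Big\{1-\frac{F(-x)}{Q(\eta)}\Big\}\frac{\eta-x}{k(\eta)}\ge s^2-\frac{s^2}{u^2}-\frac{su}2-O(s^{2/3}\log s).
$$
Since $s^2/u^2+su/2=3(s/2)^{4/3}$, this completes part (ii).

**Part (iii).** By part (i), every possible $s$ satisfies $h(s)/s\le s_0$, and every $s$ with $h(s)/s<s_0$ is possible. By part (ii), $h(s)/s\sim(27s/16)^{1/3}$. Both assertions follow. $\square$
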